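\documentclass[12pt]{article}
\usepackage{amssymb,amsmath,amsthm,enumitem}
\usepackage[a4paper, total={6.3in, 9.2in}]{geometry}
\usepackage[title]{appendix}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{problem}{Problem}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\Ran}{Ran}
\DeclareMathOperator{\diag}{diag}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\bD}{\mathbf{D}}
\newcommand{\bE}{\mathbf{E}}
\newcommand{\bG}{\mathbf{G}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\bS}{\boldsymbol{\Sigma}}

\title{Can the Followers Tell? Identifying Competition and Cooperation among Leaders from the Memory of a Mean Field Equilibrium}
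\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This article asks whether the mode of interaction among the leaders of a linear-quadratic mean field Stackelberg game can be inferred from their states and the mean field term when no coefficient is known. If the leaders ignore the followers, competition and cooperation can generate the same process. In the presence of feedback, we separate the two modes by the \emph{memory} of the process, that is, the number of variables beyond the present state that are needed to forecast it. We consider well-posed open-loop games with constant coefficients and non-degenerate noise in the leaders' dynamics. Suppose that the followers are scalar, that the leaders have linearly independent targets which do not change at the terminal time, and that an explicit non-degeneracy condition holds. Then the memory equals the number of coalitions which both care about the followers' actions and are anticipated by them. Two such leaders in competition therefore generate a law that no cooperating pair can generate, even with time-dependent coefficients. Under further rank conditions, the formula extends to vector-valued followers and the law reveals who is allied with whom. Finally, in every dimension, if the followers have no common noise of their own and the coefficients avoid a proper algebraic set, one trajectory on an arbitrarily short interval determines the number of coalitions almost surely.
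\end{abstract}

\section{Introduction}

Mean field games describe large populations in which each member reacts to the others through their distribution; see \cite{BFY,CD}. Bensoussan et al.\ \cite{BCY} placed a dominating player, or leader, above such a population. The leader commits to a policy and takes the reaction of the mean field term into account. Later developments include feedback solutions \cite{WXZL} and discrete-time games with several leaders \cite{Vasal}.

Chu, Ng, Yam and Zheng \cite{CNYZ} solved a linear-quadratic game with two leaders who either compete (the Nash game) or cooperate (the Pareto game). They gave conditions deciding which mode the followers prefer, in a symmetric model whose leaders are unaffected by the followers and in small perturbations of that model. In this article, we ask a question which comes before any such comparison: \emph{can the followers tell which mode is in force?} To respond optimally, a follower needs the law of the leaders' states and of the mean field term. He need not know the leaders' costs, nor whether they have struck a deal. The difficulty is that competition under one pair of costs might look like cooperation under another. This does happen within the symmetric model of \cite{CNYZ}; see Section \ref{sec:disguise}.

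We show that feedback from the followers changes the answer. Call the \emph{memory} of a process the number of variables, in addition to its present value, on which its forecasts depend. We allow any number of leaders, divided into coalitions, and obtain the following for well-posed games with constant coefficients and non-degenerate noise in the leaders' dynamics.
\begin{enumerate}[label=\arabic*)]
\item Under Assumption \ref{ass:target} on the leaders' targets, Theorem \ref{thm:main} expresses the memory as a sum over the coalitions of ranks of explicit constant matrices, up to a defect of at most an explicit integer $\delta$. For scalar followers and $\delta=0$, each coalition that interacts with the followers in both directions contributes exactly one. Competition between two such leaders cannot be imitated by cooperation (Corollary \ref{cor:scalar}). No symmetry, smallness or genericity is needed.
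\item Theorems \ref{thm:cost} and \ref{thm:sym} settle two families of scalar models without assuming $\delta=0$. In particular, two symmetric leaders of the above kind cooperate if and only if the gap between their states is a Markov process.
\item Under additional rank conditions, the law determines the coalitions themselves (Theorem \ref{thm:partition}).
\item In the model of \cite{CNYZ}, in all dimensions and for coefficients outside a proper algebraic set, the mode is determined almost surely by one trajectory on any time interval, through a rule which involves no coefficient (Theorem \ref{thm:path}).
\end{enumerate}

Several ideas used here have earlier sources. It is classical that a committed leader carries the multipliers of the followers' optimality conditions as extra states \cite{KP,MM}, and that in a policy game each policymaker carries his own \cite{BGL}. Xie \cite{Xie} observed that it matters whether the leader can move the follower's adjoint variable. The upper bound on the memory in Theorem \ref{thm:eq} is thus to be expected. Counting multipliers gives no lower bound, however. The two games of \cite{CNYZ} are written with forward states of the same dimension, and Theorem \ref{thm:cost} and Section \ref{sec:disguise} exhibit competing leaders whose multipliers are redundant. Our lower bound comes from an analysis of the non-symmetric Riccati system near the terminal time. The space of forecasts is Akaike's predictor space \cite{Akaike}, and its description by reachability and observability belongs to realization theory \cite{Kalman,SM}.

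The identification of conduct has a long history in economics \cite{Bresnahan}. The closest results in spirit are static: the rank of the departure from Slutsky symmetry bounds the number of members of an efficient household \cite{BC,CE}, and can separate cooperative from non-cooperative households \cite{LP}. Work on inverse linear-quadratic games \cite{Inga,HZZ}, inverse mean field games \cite{LL} and inference in Stackelberg games \cite{HRYZ} fixes the solution concept and seeks the costs. Hespanhol and Aswani \cite{HA} test whether observed actions fit a competitive equilibrium, and Eschenbaum and Meylahn \cite{EM} look for the punishment patterns which sustain collusion in repeated games. In our setting it is competition that has the longer memory. We are not aware of an earlier result which identifies the mode of interaction among the leaders of a Stackelberg differential game with unknown costs and dynamics.

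The rest of the article runs as follows. Section \ref{sec:setting} formulates the games and the identification problems, and Section \ref{sec:sol} constructs the equilibria. The main results are stated in Section \ref{sec:main} and illustrated in Section \ref{sec:examples}. Section \ref{sec:conclusion} concludes. The proofs are collected in the appendices.

\section{Problem Setting}\label{sec:setting}

There are finitely many leaders. Leader $\gamma$ has a state $x_\gamma\in\R^{n_\gamma}$ and a control $v_\gamma\in\R^{m_\gamma}$, and we write $x=(x_\gamma)\in\R^n$ and $v=(v_\gamma)$. The representative follower has a state $x_1\in\R^{n_1}$ and a control $v_1\in\R^{m_1}$. The Wiener processes $W,W^0,W^1$ and the square-integrable initial states $x(0),x_1(0)$ are independent, and $\mathcal F$ is the filtration generated by $x(0)$ and $\mathbf W:=(W,W^0)$. On $[0,T]$,
\begin{align*}
dx&=(Ax+Cz+Dv)\,dt+\sigma\,dW,\qquad D=\diag(D_\gamma),\\
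dx_1&=(A_1x_1+B_1z+Lx+E_1v_1)\,dt+\sigma_1dW^1+\sigma_0\,dW^0 .
\end{align*}
With $|a|_Q^2:=a^\top Qa$, the cost functionals are
\begin{align*}
J_\gamma&=\E\Big[\int_0^T\big(|S_\gamma x-F_\gamma z|^2_{Q_\gamma}+|v_\gamma|^2_{R_\gamma}\big)dt+|\bar S_\gamma x(T)-\bar F_\gamma z(T)|^2_{\bar Q_\gamma}\Big],\\
J_1&=\E\Big[\int_0^T\big(|x_1-F_1z-Gx|^2_{Q_1}+|v_1|^2_{R_1}\big)dt+|x_1(T)-\bar F_1z(T)-\bar Gx(T)|^2_{\bar Q_1}\Big].
\end{align*}
The block of $S_\gamma$ and of $\bar S_\gamma$ which multiplies $x_\gamma$ is the identity. Unless stated otherwise, the coefficients are constant. Throughout, $Q_\gamma,R_\gamma,Q_1,R_1$ and $\sigma\sigma^\top$ are positive definite, $\bar Q_\gamma,\bar Q_1$ are positive semi-definite, and $D_\gamma,E_1$ have full column rank. The leaders' controls are square-integrable and $\mathcal F$-adapted. The follower minimizes $J_1$ for given $x$ and $z$, and the mean field term satisfies $z(t)=\E[x_1(t)\mid\mathcal F_t]$.

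\begin{definition}[$\pi$-Game]
Let $\pi$ be a partition of the leaders into $k$ coalitions. An equilibrium of the $\pi$-game is a control $v$ such that, for each $c\in\pi$, the control $v_c=(v_\gamma)_{\gamma\in c}$ minimizes $\sum_{\gamma\in c}J_\gamma$ when the other control processes are held fixed and $z$ is endogenous.
\end{definition}

The model of \cite{CNYZ} has two leaders $\alpha,\beta$ and $\sigma_0=0$. In its notation,
\[
L=(C_1\ \ D_1),\quad G=(G_1\ \ H_1),\quad C=\begin{pmatrix}C_\alpha\\ C_\beta\end{pmatrix},\quad
\begin{pmatrix}S_\alpha\\ S_\beta\end{pmatrix}=\begin{pmatrix}I&-G_\alpha\\-G_\beta&I\end{pmatrix}.
\]
Its Nash game is the case $k=2$ and its Pareto game is the case $k=1$. We omit the constant shifts in its costs, which only add a smooth deterministic function to the equilibrium.

The observed process is $y:=(x,z)\in\R^d$, where $d:=n+n_1$. We denote its filtration by $\mathcal F^y$.

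\begin{definition}[Memory]
For $t\in(0,T)$, let $\mathcal X_t\subset L^2$ be the linear span of the components of the centred forecasts $\E[y(u)\mid\mathcal F^y_t]-\E[y(u)]$, $u\in[t,T]$. Let $\mathcal Y_t\subset\mathcal X_t$ be the span of the components of $y(t)-\E[y(t)]$. The \emph{memory} is $\mu(t):=\dim\mathcal X_t-\dim\mathcal Y_t$.
\end{definition}

The memory depends only on the law of $y$. We use it to study the following problems, in which all the coefficients are unknown.

\begin{problem}[Number of Coalitions]\label{P1}
Find $k$ from the law of $y$.
\end{problem}
\begin{problem}[Membership]\label{P2}
Find $\pi$ from the law of $y$.
\end{problem}
\begin{problem}[One Trajectory]\label{P3}
Find $k$ from a single trajectory of $y$.
\end{problem}

\section{Constructions of Equilibria}\label{sec:sol}

Define
\[
\bA:=\begin{pmatrix}A&C\\L&A_1+B_1\end{pmatrix},\quad \bE:=\begin{pmatrix}0\\E_1\end{pmatrix},\quad \bG:=Q_1\begin{pmatrix}-G&I-F_1\end{pmatrix},\quad h_\gamma:=\begin{pmatrix}S_\gamma&-F_\gamma\end{pmatrix},
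\]
and define $\bar\bG,\bar h_\gamma$ likewise from the terminal coefficients. Let $\bS:=\diag(\sigma,\sigma_0)$, and let $\bD_\gamma\in\R^{d\times m_\gamma}$ have $D_\gamma$ in the rows of $x_\gamma$ and zeros elsewhere. For a coalition $c$, the matrices $h_c,\bar h_c,S_c,F_c$ are obtained by stacking those of its members, $\bD_c$ by placing them side by side, and $Q_c,\bar Q_c,R_c$ by placing them on a diagonal. We write $S,F$ for the stacks over all leaders. Finally,
\[
\bB_0:=\bE R_1^{-1}E_1^\top,\quad \bB_c:=\bD_cR_c^{-1}\bD_c^\top,\quad \bH_c:=h_c^\top Q_ch_c,\quad \bar\bH_c:=\bar h_c^\top\bar Q_c\bar h_c .
\]
As in \cite[Section 3.1]{CNYZ}, the follower's maximum principle shows that, for given $v$, the mean field equilibrium is described by
\begin{equation}\label{eq:state}
\left\{\begin{aligned}
dy&=\Big(\bA y-\bB_0\zeta+\sum_c\bD_cv_c\Big)dt+\bS\,d\mathbf W,& y(0)&=(x(0),\E[x_1(0)]);\\
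-d\zeta&=(A_1^\top\zeta+\bG y)\,dt-Z\,d\mathbf W,&\zeta(T)&=\bar\bG y(T),
\end{aligned}\right.
\end{equation}
where $-R_1^{-1}E_1^\top\zeta$ is the average control of the followers. The deterministic part of the optimality system of the $\pi$-game is
\begin{equation}\label{eq:char}
\left\{\begin{aligned}
\dot y&=\bA y-\bB_0\zeta-\sum_c\bB_cp_c;\\
\dot s_c&=A_1s_c-\bB_0^\top p_c;\\
-\dot\zeta&=A_1^\top\zeta+\bG y,&\zeta(T)&=\bar\bG y(T);\\
-\dot p_c&=\bA^\top p_c+\bG^\top s_c+\bH_cy,&p_c(T)&=\bar\bG^\top s_c(T)+\bar\bH_cy(T),
\end{aligned}\right.
\end{equation}
with $s_c\in\R^{n_1}$ and $p_c\in\R^d$. We call a solution of \eqref{eq:char} a \emph{characteristic}. Put $s:=(s_c)_{c\in\pi}$ and $X:=(y,s)$. A characteristic is determined by $X(T)$, which is arbitrary, and we define the square matrix $U(t)$ by $X(t)=U(t)X(T)$. Similarly, define $U_0(t)$ by $y(t)=U_0(t)y(T)$ for the first and third equations of \eqref{eq:char} with all $p_c$ deleted.

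\begin{assumption}[Well-posedness]\label{ass:wp}
$U(t)$ and $U_0(t)$ are invertible for all $t\in[0,T]$.
\end{assumption}

By Radon's lemma \cite{AFIJ}, this says that the Riccati equations associated with \eqref{eq:char} and \eqref{eq:state} are solvable on $[0,T]$. It is an open condition, and it holds for any coefficients if $T$ is small. Under it, we write
\[
\dot U(t)U(t)^{-1}=:\begin{pmatrix}\Lambda(t)&\Upsilon(t)\\ \Theta(t)&\Omega(t)\end{pmatrix},
\]
with blocks corresponding to $(y,s)$. These functions are real-analytic on $[0,T]$.

\begin{theorem}\label{thm:eq}
Under Assumption \ref{ass:wp}, the $\pi$-game has a unique equilibrium, along which
\begin{equation}\label{eq:closed}
dy=(\Lambda y+\Upsilon s)\,dt+\bS\,d\mathbf W,\qquad ds=(\Theta y+\Omega s)\,dt,\qquad s(0)=0 .
\end{equation}
Moreover, $\dim\mathcal X_t\le d+kn_1$ and $\mu(t)\le kn_1$. These conclusions remain valid for continuous time-dependent coefficients and arbitrary positive semi-definite $\bH_c(t),\bar\bH_c$.
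\end{theorem}

The proof is standard and is given in Appendix \ref{app:eq}. The variable $s_c$ records the promises that coalition $c$ has made to the followers.

\section{Telling Cooperation from Competition}\label{sec:main}

In this section, we determine how many of the promises are visible in $y$. The proofs are relegated to Appendix \ref{app:main}.

\subsection{Memory of the Equilibrium}

Let $\mathcal C:=(E_1\ \ A_1E_1\ \cdots\ A_1^{n_1-1}E_1)$. For $c\in\pi$, let $\mathcal O_c$ be the stack of the matrices
\[
\begin{pmatrix}\bD_c^\top&0\end{pmatrix}\begin{pmatrix}\bA^\top&\bG^\top\\ \bB_0^\top&-A_1\end{pmatrix}^{j}\begin{pmatrix}\bar\bG^\top\\I\end{pmatrix},\qquad 0\le j<d+n_1 .
\]

\begin{definition}
A coalition $c$ is \emph{attentive} if $h_c\bA^j\bE\ne0$ for some $j\ge0$. It is \emph{anticipated} if $\mathcal O_c\ne0$, and \emph{engaged} if it is both attentive and anticipated.
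\end{definition}

A coalition is attentive when the followers' control affects its running cost, directly or through the dynamics. It is anticipated when announcing a change in its future control can move the present value of $\zeta$. For instance, $c$ is attentive if $F_cE_1\neq0$. It is anticipated if $\bar\bG\bD_c\ne0$, and also if $\bar Q_1=0$ and $\bG\bD_c\neq0$.

\begin{assumption}\label{ass:target}
All of the following hold:
\begin{enumerate}[label=\arabic*)]
\item the matrix $S$ is invertible;
\item $\bar h_\gamma=h_\gamma$ for every leader $\gamma$;
\item for every attentive $c$, the first non-zero matrix among $h_c\bA^j\bE$, $j\ge0$, is injective.
\end{enumerate}
\end{assumption}

Condition 1) says that the leaders' targets are linearly independent; for two scalar leaders it reads $G_\alpha G_\beta\ne1$. Condition 2) is no restriction when $\bar Q_\gamma=0$. Condition 3) is automatic when $m_1=1$, and in particular for scalar followers.

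Let $\bar L:=L+E_1R_1^{-1}E_1^\top\bar Q_1\bar G$, and define the \emph{defect} $\delta:=\dim\mathcal Z\le n_1$, where
\[
\mathcal Z:=\Big\{\nu\in\R^{n_1}:\ \sigma_0^\top\nu=0,\quad \bar L^\top\nu\in\sum_{c\in\pi}\Ran\big(S_c^\top\bar Q_cF_cE_1\big)\Big\}.
\]
We have $\delta=0$ whenever $\sigma_0$ has rank $n_1$. When $\sigma_0=0$, we still have $\delta=0$ if $\bar L$ has rank $n_1$ and $\bar Q_\gamma F_\gamma=0$ for all $\gamma$. For scalar followers in the model of \cite{CNYZ} without terminal costs, this just means $(C_1,D_1)\neq0$.

\begin{theorem}\label{thm:main}
Suppose that Assumptions \ref{ass:wp} and \ref{ass:target} hold, and let
\[
\mu^*:=\sum_{c\ \mathrm{attentive}}\rank(\mathcal O_c\,\mathcal C).
\]
Then, for every $t\in(0,T)$, both $\mu(t)$ and $\dim\mathcal X_t-d$ lie in $[\mu^*-\delta,\mu^*]$. In particular, $\mu(t)=\mu^*$ if $\delta=0$.
\end{theorem}

Although all coalitions are coupled through the Riccati equation, their contributions add up, and $\mu^*$ depends neither on $T$ nor on $Q_\gamma,\bar Q_\gamma,R_\gamma$. For scalar followers we obtain the following answer to Problem \ref{P1}.

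\begin{corollary}\label{cor:scalar}
Let $n_1=1$ and $\delta=0$, and suppose that Assumptions \ref{ass:wp} and \ref{ass:target} hold. Then $\mu(t)$ is the number of engaged coalitions for every $t\in(0,T)$.

If at least two coalitions are engaged, then for each $t\in(0,T)$ there are $d+2$ scalar observations of $y$ in $[0,t]$, and $d+2$ in $[t,T]$, whose cross-covariance matrix is invertible. The same matrix is singular in every game with $k=1$ and the same state dimensions which satisfies Assumption \ref{ass:wp}, even with continuous time-dependent coefficients and arbitrary positive semi-definite state costs for the leaders.
\end{corollary}

Thus one determinant separates the competitive law from all cooperative laws. The same conclusion on the laws holds in higher dimensions whenever $\mu^*-\delta>n_1$. For example, consider the model of \cite{CNYZ} without terminal costs, with all states and controls in $\R^{n_1}$, and with $S,F_\alpha,F_\beta,G_1,H_1,C_1$ invertible. Under Assumption \ref{ass:wp}, the memory is $n_1$ for the Pareto game and $2n_1$ for the Nash game.

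\subsection{Two Scalar Models}

We next treat two families in which $\delta$ may be positive. In the first, the followers affect the leaders only through their costs. The result shows that the defect cannot be removed from Theorem \ref{thm:main}.

\begin{theorem}\label{thm:cost}
Let all states be scalar, let $\sigma_0=0$ and $C=0$, and let all terminal costs vanish. Suppose that there are $k$ leaders, each forming an engaged coalition by himself, and that Assumptions \ref{ass:wp} and \ref{ass:target} hold. If
\begin{equation}\label{eq:exc}
L=0,\qquad B_1=0,\qquad GS^{-1}F=0,
\end{equation}
then $\mu(t)=k-1$ for all $t\in(0,T)$. Otherwise, $\mu(t)=k$ for all $t\in(0,T)$.
\end{theorem}

The second family is the symmetric Model $\mathbf b_0$ of \cite{CNYZ}, rescaled so that its scale factor is one, with the feedback coefficients $C_\gamma,F_\gamma$ restored. It suffices here to watch the gap between the two leaders.

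\begin{theorem}\label{thm:sym}
Consider two leaders, with all states scalar. Suppose that the coefficients other than the volatilities are invariant under the exchange of $\alpha$ and $\beta$, and that Assumptions \ref{ass:wp} and \ref{ass:target} hold.
\begin{enumerate}[label=\arabic*)]
\item In the Pareto game, $x_\alpha-x_\beta$ is a Markov process.
\item In the Nash game, $x_\alpha-x_\beta$ is a Markov process if and only if the leaders are not engaged.
\end{enumerate}
The leaders are attentive if and only if $(C_\alpha,F_\alpha)\ne0$. When $\bar Q_1=0$ and $F_1\ne1$, they are anticipated if and only if $(C_1,G_1)\ne0$.
\end{theorem}

\subsection{Recovering the Coalitions}

For Problem \ref{P2}, consider the drift
\[
\lim_{u\downarrow t}\frac{\E[x_\gamma(u)-x_\gamma(t)\mid\mathcal F_t^y]}{u-t}
\]
of leader $\gamma$, and let $e_\gamma(t)$ be the residual of its affine least-squares regression on $y(t)$. This is the part of his behaviour which the present state does not explain linearly. The joint law of these residuals is determined by the law of $y$.

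\begin{theorem}\label{thm:partition}
Suppose that Assumptions \ref{ass:wp} and \ref{ass:target} hold, that $\delta=0$, that $\rank\mathcal C=n_1$, and that every coalition is attentive. Suppose also that either $\rank(\bar\bG\bD_\gamma)=n_1$ for all $\gamma$, or $\bar Q_1=0$ and $\rank(\bG\bD_\gamma)=n_1$ for all $\gamma$. Then
\[
e_\gamma^*:=\lim_{t\uparrow T}e_\gamma(t)/\|e_\gamma(t)\|_{L^2}
\]
exists in $L^2$, and its components span an $n_1$-dimensional space. The spaces of two leaders coincide if they belong to the same coalition, and intersect only in $0$ otherwise.
\end{theorem}

For scalar states, two leaders are therefore allied if and only if the partial correlation of their drifts, given $y(t)$, tends to $\pm1$ as $t\uparrow T$.

\subsection{Identification from One Trajectory}

If $\bS$ is invertible, all equilibrium laws with the same $\bS$ and the same initial law are equivalent by Girsanov's theorem, so Problem \ref{P3} cannot be solved without error. The situation is different when $\sigma_0=0$, as in \cite{CNYZ}. The next theorem does not use Assumption \ref{ass:target}.

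\begin{theorem}\label{thm:path}
Let $0\le t_0<t_1\le T$. There is a measurable function $\hat r$ of the trajectory $y|_{[t_0,t_1]}$, depending only on $n,n_1,t_0,t_1$, with the following properties for games with $\sigma_0=0$ that satisfy Assumption \ref{ass:wp}.
\begin{enumerate}[label=\arabic*)]
\item In every such game, $\hat r$ is almost surely constant and $\hat r\le(k+1)n_1$.
\item For every choice of dimensions and of $\pi$, there is a non-zero polynomial in the drift and cost coefficients (with $R_\gamma^{-1},R_1^{-1}$ in place of $R_\gamma,R_1$), independent of $T$, outside whose zero set
\[
\hat r=(k+1)n_1\ \text{ almost surely},\qquad \mu(t)=kn_1\ \text{ for all }t\in(0,T).
\]
The polynomial does not vanish identically on the games without terminal costs.
\end{enumerate}
\end{theorem}

With two leaders, $\hat r>2n_1$ always certifies competition. For almost all coefficients, $\hat r$ equals $2n_1$ in the Pareto game and $3n_1$ in the Nash game.

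\section{Examples}\label{sec:examples}

\subsection{Modes that Cannot Be Distinguished}\label{sec:disguise}

Consider the symmetric scalar model in which each leader's drift involves only his own state and control, $F_\gamma=0$ and $\bar Q_\gamma=0$. Let $Q_\alpha=Q_\beta=q$ and $G_\alpha=G_\beta=g\in(-1,1)$. This is an instance of Model $\mathbf b_0$. The joint state cost is
\[
q(1+g^2)(x_\alpha^2+x_\beta^2)-4qg\,x_\alpha x_\beta .
\]
Put $q':=q(1+g^2)$ and $g':=2g/(1+g^2)$. The joint cost differs from $q'(x_\alpha-g'x_\beta)^2$ by a function of $x_\beta$, which $\alpha$ cannot influence, and similarly for $\beta$. Hence the Pareto solution for $(q,g)$ is the Nash equilibrium for $(q',g')$. Inattentive leaders can thus be indistinguishable even when their dynamics are known.

The independence of the targets is needed as well. For two scalar leaders with arbitrary dynamics, let $G_\alpha=G_\beta=1$, $F_\beta=-F_\alpha$, $Q_\alpha=Q_\beta=q$ and $\bar Q_\gamma=0$. The two state costs coincide. The Nash equilibrium is then the Pareto solution for the weight $q/2$, although both leaders may be engaged.

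\subsection{A Non-symmetric Example}

Take the example of \cite[Section 5.2]{CNYZ}, and call its perturbation parameter $\varepsilon$. It has $C_\alpha=C_\beta=\varepsilon$, $F_\gamma=\bar F_\gamma=0$, $G_\alpha=\bar G_\alpha=-0.4$ and $G_\beta=\bar G_\beta=-0.1$, so Assumption \ref{ass:target} holds. From its remaining parameters,
\begin{gather*}
\bar L=(0.08+\varepsilon,\ 0.16-\varepsilon)\neq0,\qquad h_\alpha\bA\bE=1.4\,\varepsilon,\qquad h_\beta\bA\bE=1.1\,\varepsilon,\\
\bar\bG\bD_\alpha=0.02,\qquad\bar\bG\bD_\beta=0.04 .
\end{gather*}
Thus $\delta=0$. At $\varepsilon=0$, neither leader is attentive and both games have memory $0$. For every $\varepsilon\ne0$ at which Assumption \ref{ass:wp} holds, the Pareto game has memory $1$, the Nash game has memory $2$, and Theorem \ref{thm:partition} applies. A determinant of order five separates the Nash law from every cooperative law, however small $\varepsilon$ is.

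\section{Conclusion}\label{sec:conclusion}

Leaders who commit to a policy must remember their promises to the followers. Cooperating leaders keep one account of these promises, while competing leaders keep one each. We gave explicit conditions under which the accounts are all visible, so that the followers can count the coalitions and identify their members without knowing any coefficient. The results concern open-loop commitment and an observer who sees all components of $x$ and $z$. They are identification results: the rule of Theorem \ref{thm:path} differentiates the data repeatedly, and we make no claim about its stability under measurement error. Statistical rates, and an exact formula when Assumption \ref{ass:target} fails, are left for future work.

\begin{appendices}

\section{Proof of Theorem \ref{thm:eq}}\label{app:eq}

Consider a linear forward-backward system with square-integrable data,
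\[
dX=(a_1X+a_2Y+f_1)dt+\Sigma\,d\mathbf W,\qquad dY=(a_3X+a_4Y+f_2)dt+Z\,d\mathbf W,
\]
where $X(0)$ is given and $Y(T)=\Gamma_TX(T)+f_3$. Suppose that
\[
\dot\Gamma=a_3+a_4\Gamma-\Gamma a_1-\Gamma a_2\Gamma,\qquad\Gamma(T)=\Gamma_T,
\]
has a solution on $[0,T]$. Then $Y-\Gamma X$ satisfies a linear backward equation which does not involve $X$. Hence the system is uniquely solvable, and $Y=\Gamma X$ when $f_1,f_2,f_3$ vanish. If the solutions of the homogeneous deterministic system are $X(t)=U(t)X(T)$ and $Y(t)=V(t)X(T)$ with $U$ invertible, one may take $\Gamma=VU^{-1}$.

By the invertibility of $U_0$, this applies to \eqref{eq:state}, with
\[
-\dot\Gamma_0=\Gamma_0\bA+A_1^\top\Gamma_0-\Gamma_0\bB_0\Gamma_0+\bG,\qquad\Gamma_0(T)=\bar\bG .
\]
It also applies, with $\Gamma_0^\top$, to the following system for given $y$:
\begin{equation}\label{eq:adjoint}
\left\{\begin{aligned}
ds_c&=(A_1s_c-\bB_0^\top p_c)\,dt,& s_c(0)&=0;\\
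-dp_c&=(\bA^\top p_c+\bG^\top s_c+\bH_cy)\,dt-Z_c\,d\mathbf W,&p_c(T)&=\bar\bG^\top s_c(T)+\bar\bH_cy(T).
\end{aligned}\right.
\end{equation}
Let $(\tilde y,\tilde\zeta)$ be the variation of \eqref{eq:state} caused by a variation $\tilde v_c$. It\^o's formula for $p_c^\top\tilde y-s_c^\top\tilde\zeta$ gives
\[
\E\Big[\int_0^Ty^\top\bH_c\tilde y\,dt+y(T)^\top\bar\bH_c\tilde y(T)\Big]=\E\int_0^Tp_c^\top\bD_c\tilde v_c\,dt .
\]
The cost of $c$ is convex in $v_c$, so $v$ is an equilibrium if and only if $v_c=-R_c^{-1}\bD_c^\top p_c$ for every $c$. Substitution in \eqref{eq:state} and \eqref{eq:adjoint} yields a system whose deterministic part is \eqref{eq:char}. Since $U$ is invertible, this system has a unique solution, which satisfies \eqref{eq:closed}.

By \eqref{eq:closed}, $s(t)$ is a linear functional of $y|_{[0,t]}$. Therefore
\begin{equation}\label{eq:forecast}
\E[y(u)\mid\mathcal F_t^y]=\begin{pmatrix}I&0\end{pmatrix}U(u)U(t)^{-1}X(t),\qquad u\geq t,
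\end{equation}
and the two bounds follow. We have not used that the coefficients are constant, nor the special form of $\bH_c,\bar\bH_c$. \qed

\section{Proofs in Section \ref{sec:main}}\label{app:main}

Throughout, $\tau:=T-t$. Subscripts $x,z,\gamma,c$ on $\Lambda,\Upsilon,\Theta,\Omega$ denote the corresponding blocks.

\subsection{Reachable and Invisible States}

Let $\hat\bS$ be $\bS$ with $kn_1$ zero rows appended. Define two subspaces of $\R^{d+kn_1}$:
\[
\mathcal V:=\sum_{u\in[0,T]}\Ran\big(U(u)^{-1}\hat\bS\big),\qquad
\mathcal U:=\{X(T):\text{the characteristic has }y\equiv0\}.
\]
For $w\in\R^{n_1}$, let $(p^w,s^w)$ solve the equations for $(p_c,s_c)$ in \eqref{eq:char} with $y\equiv0$ and $s^w(T)=w$. These equations do not depend on $c$.

\begin{lemma}\label{lem:real}
Suppose that Assumption \ref{ass:wp} holds, and let $\eta(t):=U(t)^{-1}(X(t)-\E[X(t)])$ along the equilibrium.
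\begin{enumerate}[label=\arabic*)]
\item For $t\in(0,T]$, the covariance matrix of $\eta(t)$ has range $\mathcal V$.
\item For $t\in(0,T)$, we have $\mathcal X_t=\{\ell^\top\eta(t):\ell\in\mathcal U^\perp\}$ and $\dim\mathcal X_t=\dim(\mathcal V+\mathcal U)-\dim\mathcal U$.
\item $\mathcal U=\{0\}\times\prod_c\ker\mathcal O_c$.
\end{enumerate}
\end{lemma}

\begin{proof}
1) We have $\eta(t)=\eta(0)+\int_0^tU(u)^{-1}\hat\bS\,d\mathbf W(u)$, and the two terms are independent. The covariance of the integral annihilates $\ell$ if and only if $\ell^\top U^{-1}\hat\bS=0$ on $[0,t]$. By analyticity, this means $\ell\in\mathcal V^\perp$. Also $\eta(0)\in\mathcal V$, because only the component $x(0)$ of $X(0)$ is random and $\sigma$ is surjective.

2) By analyticity, the rows of $(I\ \ 0)U(u)$ for $u\in[t,T]$ span $\mathcal U^\perp$. The first claim follows from \eqref{eq:forecast}. By 1), $\dim\mathcal X_t=\dim\mathcal U^\perp-\dim(\mathcal U^\perp\cap\mathcal V^\perp)$, which is the second claim.

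3) If $y\equiv0$, then $\zeta\equiv0$ and $p_c=p^{w_c}$, where $w_c:=s_c(T)$. The first equation of \eqref{eq:char} becomes $\sum_c\bB_cp^{w_c}\equiv0$. The summands occupy disjoint coordinates, so this is equivalent to $\bD_c^\top p^{w_c}\equiv0$ for every $c$. By the Cayley--Hamilton theorem, that is $\mathcal O_cw_c=0$. Conversely, any such $(w_c)$ defines a characteristic with $y\equiv0$.
\end{proof}

\subsection{Analysis near the Terminal Time}

The next lemma is the main step. It shows that different coalitions record linearly independent features of the state, whatever the rates at which they do so near $T$.

\begin{lemma}\label{lem:key}
Suppose that Assumptions \ref{ass:wp} and \ref{ass:target} hold.
\begin{enumerate}[label=\arabic*)]
\item If $c$ is not attentive, the block row of $s_c$ in each of $U$, $U^{-1}$ and $\dot UU^{-1}$ vanishes outside the diagonal block.
\item There are $\tau_0,K_0>0$ such that, for $0<\tau<\tau_0$ and all $\lambda=(\lambda_c)\in\R^{kn_1}$, the vector $\Theta(t)^\top\lambda=(\theta_x,\theta_z)$ satisfies $|\theta_z|\le K_0|\theta_x|$. Moreover, $\theta_x=0$ implies $E_1^\top\lambda_c=0$ for every attentive $c$.
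\end{enumerate}
\end{lemma}

\begin{proof}
Fix $c$, and drop it from $h_c,Q_c,\bar Q_c$. Put $\kappa(r):=he^{\bA r}\bE$. Along a characteristic, let $\tilde p$ solve $-\dot{\tilde p}=\bA^\top\tilde p+\bH_cy$ with $\tilde p(T)=\bar\bH_cy(T)$. Since $\bar h=h$,
\begin{equation}\label{eq:ptilde}
\bE^\top\tilde p(u)=\kappa(T-u)^\top\bar Qhy(T)+\int_u^T\kappa(r-u)^\top Qhy(r)\,dr .
\end{equation}

1) If $c$ is not attentive, then $\kappa\equiv0$ and $\bB_0^\top\tilde p\equiv0$. Hence $(p_c-\tilde p,s_c)=(p^w,s^w)$ with $w=s_c(T)$. Thus $s_c(t)$ depends only on $s_c(T)$. This is the claim for $U$, and it passes to $U^{-1}$ and $\dot UU^{-1}$.

2) Let $c$ be attentive, let $K:=h\bA^j\bE$ be the first non-zero matrix of its sequence, and let $K':=h\bA^{j+1}\bE$. Then
\[
\kappa(r)=\frac{r^j}{j!}K+\frac{r^{j+1}}{(j+1)!}K'+O(r^{j+2}).
\]
Consider the characteristic with $y(t)=\xi$ and $s(t)=0$, where $|\xi|\le1$. On $[t,T]$ we have $y=\xi+O(\tau)$. The function $\rho:=\bE^\top p_c$ satisfies
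\begin{align}
\rho(u)&=\bE^\top\tilde p(u)+\bE^\top e^{\bA^\top(T-u)}\bar\bG^\top s_c(T)+\int_u^T\bE^\top e^{\bA^\top(r-u)}\bG^\top s_c(r)\,dr,\label{eq:rho}\\
s_c(u)&=-\int_t^ue^{A_1(u-r)}E_1R_1^{-1}\rho(r)\,dr.\label{eq:s}
\end{align}
In the supremum norm on $[t,T]$, these give $\|s_c\|=O(\tau\|\rho\|)$ and $\|\rho\|=O(\tau^j)+O(\tau\|\rho\|)$. For small $\tau$ we get $\|\rho\|=O(\tau^j)$, and then
\begin{equation}\label{eq:first}
\begin{aligned}
\rho(u)&=\frac{(T-u)^j}{j!}K^\top\bar Qh\xi+O(\tau^{j+1}),\\
s_c(T)&=-\frac{\tau^{j+1}}{(j+1)!}E_1R_1^{-1}K^\top\bar Qh\xi+O(\tau^{j+2}).
\end{aligned}
\end{equation}
Let $P$ be the orthogonal projection of $\R^{m_1}$ onto $\ker(\bar QK)$, so that $PK^\top\bar Q=0$. Substituting \eqref{eq:ptilde} and \eqref{eq:first} in \eqref{eq:rho}, we find
\begin{equation}\label{eq:second}
P\rho(t)=\frac{\tau^{j+1}}{(j+1)!}P(QK+\bar QK'')^\top h\xi+O(\tau^{j+2}),\qquad K'':=K'-KR_1^{-1}E_1^\top\bar\bG\bE .
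\end{equation}
Write $\rho(t)=\Pi_c(t)\xi$, so that $\Theta_c(t)=-E_1R_1^{-1}\Pi_c(t)$. Define
\[
\Delta_c:=\frac{j!}{\tau^j}(I-P)+\frac{(j+1)!}{\tau^{j+1}}P,\qquad Y_c:=\bar QK+(QK+\bar QK'')P .
\]
The matrix $\Delta_c$ is symmetric and invertible. By \eqref{eq:first} and \eqref{eq:second},
\[
\Delta_c\Pi_c(t)=Y_c^\top h_c+O(\tau).
\]

We claim that $Y_c$ is injective. Let $Y_ca=0$, and take the inner product with $KPa$. Since $\bar QKP=0$, we obtain $|KPa|_Q^2=0$. As $K$ is injective, $Pa=0$. Then $Y_ca=\bar QKa=0$, so $a=Pa=0$.

Now let $\lambda$ be given. For attentive $c$, define $b_c$ by $\Delta_cb_c=-R_1^{-1}E_1^\top\lambda_c$, and put $b:=(b_c)$. The other coalitions have $\Theta_c=0$ by 1). Hence
\[
\Theta(t)^\top\lambda=\sum_{c\ \mathrm{attentive}}h_c^\top Y_cb_c+O(\tau|b|).
\]
The $x$-component of the sum is $\sum_cS_c^\top Y_cb_c$. This is an injective linear function of $b$, because $S$ is invertible and each $Y_c$ is injective. For small $\tau$ it follows that $|b|=O(|\theta_x|)$ and $|\theta_z|=O(|b|)$, which proves both assertions.
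\end{proof}

\subsection{Proof of Theorem \ref{thm:main} and Corollary \ref{cor:scalar}}

Let $\mathcal R_c:=\Ran\mathcal C$ if $c$ is attentive, and $\mathcal R_c:=\{0\}$ otherwise. Put $\mathcal V^*:=\R^d\times\prod_c\mathcal R_c$. Formula \eqref{eq:s} holds for any characteristic with $s(t)=0$. Together with Lemma \ref{lem:key}, it gives
\begin{equation}\label{eq:incl}
U(t)^{-1}(\xi,0)\in\mathcal V^*\qquad\text{for all }\xi\in\R^d,\ t\in[0,T].
\end{equation}
In particular, $\mathcal V\subset\mathcal V^*$.

\medskip\noindent\underline{\textit{Step 1}:} We show that $\dim\mathcal V^*-\dim\mathcal V\le\delta$.

Let $\ell\in\mathcal V^\perp$ and $\ell(t):=(U(t)^{-1})^\top\ell$. Since $\hat\bS^\top\ell(t)=0$ and $\sigma$ is surjective, we have $\ell(t)=(0,\nu(t),\lambda(t))$ with $\sigma_0^\top\nu(t)=0$. Write $\Theta^\top\lambda=(\theta_x,\theta_z)$. The equation $-\dot\ell=(\dot UU^{-1})^\top\ell$ reads
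\begin{equation}\label{eq:dual}
0=\Lambda_{zx}^\top\nu+\theta_x,\qquad-\dot\nu=\Lambda_{zz}^\top\nu+\theta_z,\qquad-\dot\lambda=\Upsilon_z^\top\nu+\Omega^\top\lambda .
\end{equation}
By \eqref{eq:char}, $\Lambda_{zx}(T)=\bar L$ and $\Theta_c(T)=E_1R_1^{-1}(F_cE_1)^\top\bar Q_ch_c$. The first equation of \eqref{eq:dual} at $T$ therefore shows that $\nu(T)\in\mathcal Z$. It suffices to prove that
\begin{equation}\label{eq:kernel}
\ell\in\mathcal V^\perp\ \text{ and }\ \nu(T)=0\quad\Longrightarrow\quad\ell\in(\mathcal V^*)^\perp .
\end{equation}

For $0<\tau<\tau_0$, Lemma \ref{lem:key} and \eqref{eq:dual} give $|\theta_z|\le K_0|\theta_x|=O(|\nu|)$, and so $|\dot\nu|=O(|\nu|)$. If $\nu(T)=0$, Gr\"onwall's inequality yields $\nu=0$ on this interval. Then $\theta_x=0$, and $E_1^\top\lambda_c=0$ there for every attentive $c$.

Fix an attentive $c$ and consider the block column of $\Omega$ belonging to it. By \eqref{eq:char}, the ranges of $\Omega_{cc}-A_1$ and of $\Omega_{c'c}$, $c'\ne c$, lie in $\Ran E_1$. By Lemma \ref{lem:key}, $\Omega_{c'c}=0$ if $c'$ is not attentive. The last equation of \eqref{eq:dual} thus reduces to $-\dot\lambda_c=A_1^\top\lambda_c$. Differentiating $E_1^\top\lambda_c=0$ repeatedly, we obtain $\mathcal C^\top\lambda_c(T)=0$. This proves \eqref{eq:kernel}.

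\medskip\noindent\underline{\textit{Step 2}:} We count dimensions.

By Lemma \ref{lem:real}, $\dim(\mathcal V^*+\mathcal U)-\dim\mathcal U=d+\mu^*$. With Step 1, the same lemma gives
\[
d+\mu^*-\delta\le\dim\mathcal X_t\le d+\mu^* .
\]
Since $\dim\mathcal Y_t\le d$, we have $\mu(t)\ge\mu^*-\delta$. For the upper bound, restrict the functionals in $\mathcal U^\perp$ to $\mathcal V^*$. The restrictions form a space of dimension $d+\mu^*$, which evaluation at $\eta(t)$ maps onto $\mathcal X_t$. By \eqref{eq:incl}, the $d$ rows of $(I\ \ 0)U(t)$ are linearly independent in this space, and their images span $\mathcal Y_t$. Hence $\mu(t)\le\mu^*$, and Theorem \ref{thm:main} is proved.

\medskip\noindent\underline{\textit{Step 3}:} We prove the corollary.

If $n_1=1$, then $\mathcal C\ne0$, so $\mu^*$ is the number of engaged coalitions. In any game covered by Theorem \ref{thm:eq}, the covariance of a future observation with a past one equals that of its forecast with the past one. Hence every past--future cross-covariance matrix has rank at most $\dim\mathcal X_t$, which is at most $d+1$ if $k=n_1=1$.

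If $\mu^*\ge2$ and $\delta=0$, choose $d+2$ future observations with linearly independent centred forecasts. By \eqref{eq:forecast}, these forecasts lie in the closed linear span of the centred past observations. No non-zero combination of them is therefore orthogonal to all past observations, and we can select $d+2$ past observations which make the matrix invertible. \qed

\subsection{Proof of Theorem \ref{thm:cost}}

If $L\ne0$, then $\delta=0$ and Corollary \ref{cor:scalar} applies. Let $L=0$. As the leaders are engaged, we have $F_\gamma\ne0$ for all $\gamma$, $G\neq0$, $\mathcal U=\{0\}$ and $\mathcal V^*=\R^{d+k}$. Thus $\mu(t)=k$ if $\mathcal V^\perp=\{0\}$. By \eqref{eq:kernel}, any non-zero element of $\mathcal V^\perp$ is a multiple of a vector $\ell=(0,1,-\lambda)$.

For such a vector $\ell$, put
\[
e:=E_1^2/R_1,\qquad g:=Q_1G,\qquad f:=\sum_\gamma\lambda_\gamma F_\gamma Q_\gamma S_\gamma,\qquad f_0:=fS^{-1}F .
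\]
Along a characteristic, let $r_\gamma$ be the $z$-component of $p_\gamma$, and set $a:=z-\lambda^\top s$ and $b:=\zeta-\lambda^\top r$. By \eqref{eq:char},
\begin{equation}\label{eq:ab}
\dot a=A_1a-eb+\phi_1,\qquad-\dot b=(A_1+B_1)b+Q_1(1-F_1)a+\phi_2,\qquad b(T)=0,
\end{equation}
where $\phi_1:=B_1z$ and $\phi_2:=(f-g)x-B_1\zeta-f_0z$.

We have $\ell\in\mathcal V^\perp$ if and only if $a(T)=0$ for every $t$ and every characteristic with $(x,z,s)(t)=(\xi,0,0)$. For these characteristics, $a(t)=0$, and on $[t,T]$,
\[
x=\xi+O(\tau),\quad\zeta(u)=-(T-u)g\xi+O(\tau^2),\quad z(u)=\tfrac e2\big(\tau^2-(T-u)^2\big)g\xi+O(\tau^3).
\]
For small $\tau$, \eqref{eq:ab} gives $\|a\|=O(\tau\|\phi_1\|+\tau^2\|\phi_2\|)$ and $\|b\|=O(\tau^2\|\phi_1\|+\tau\|\phi_2\|)$. Hence
\[
a(T)=\int_t^T\big(\phi_1(u)-e(u-t)\phi_2(u)\big)du+O(\tau^2\|\phi_1\|+\tau^3\|\phi_2\|).
\]
Inserting the expansions, we obtain
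\[
a(T)=\begin{cases}
-\frac12e\,(f-g)\xi\,\tau^2+O(\tau^3)&\text{in general};\\[2pt]
\frac16eB_1\,g\xi\,\tau^3+O(\tau^4)&\text{if }f=g;\\[2pt]
\frac5{24}e^2f_0\,g\xi\,\tau^4+O(\tau^5)&\text{if }f=g\text{ and }B_1=0 .
\end{cases}
\]
Since $g\ne0$, the condition $\ell\in\mathcal V^\perp$ forces $f=g$, $B_1=0$ and $f_0=0$. These imply \eqref{eq:exc}.

Conversely, assume \eqref{eq:exc}, and choose $\lambda\ne0$ so that $f=g$. Then $\phi_1=\phi_2=0$ along every characteristic, so $\ell^\top U(t)=\varphi(t)\ell^\top$ for a scalar function $\varphi$, which cannot vanish. It follows that $\ell\in\mathcal V^\perp$, and that $z(t)-\lambda^\top s(t)$ is deterministic along the equilibrium. By \eqref{eq:forecast}, $\mu(t)\le k-1$. Equality holds by Theorem \ref{thm:main}. \qed

\subsection{Proof of Theorem \ref{thm:sym}}

Exchanging the leaders maps characteristics to characteristics, so $U(t)$ commutes with the exchange. The odd part of $X$ therefore satisfies a closed system. In the Pareto game, it consists of $\psi:=x_\alpha-x_\beta$ alone. Thus $\psi$ solves a scalar linear equation and is Markov. In the Nash game, the odd part also contains $\hat s:=s_\alpha-s_\beta$, and
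\[
d\psi=(a_{11}\psi+a_{12}\hat s)\,dt+(1\ \ {-1})\,\sigma\,dW,\qquad d\hat s=(a_{21}\psi+a_{22}\hat s)\,dt,\qquad\hat s(0)=0,
\]
with analytic coefficients. If the leaders are not attentive, then $\hat s\equiv0$ by Lemma \ref{lem:key}. If they are not anticipated, Lemma \ref{lem:real} shows that $y(T)=0$ implies $y\equiv0$ along characteristics, so $\Upsilon\equiv0$. In both cases $\psi$ is Markov.

Suppose that the leaders are engaged, and fix $t\in(0,T)$. Lemma \ref{lem:key} with $\lambda=(1,-1)$ gives $a_{21}\not\equiv0$. If the stochastic integral part of $(\psi,\hat s)(t)$ were degenerate, the adjoint of the above system would have a non-zero solution $(0,\lambda(\cdot))$ on $[0,t]$. This would force $a_{21}=0$ on $[0,t]$, contrary to analyticity. Hence $(\psi,\hat s)(t)$ has a density.

Since $\hat s(t)$ is a functional of the past of $\psi$, the forecast of $\psi(u)$ from that past is $k_1(u)\psi(t)+k_2(u)\hat s(t)$ with deterministic $k_1,k_2$. If $k_2\equiv0$ on $[t,T]$, a non-zero odd characteristic would have $y\equiv0$, whereas $\mathcal U=\{0\}$. So $k_2(u)\ne0$ for some $u$. The corresponding forecast is not a function of $\psi(t)$, and $\psi$ is not Markov.

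Finally, $h_\alpha\bE=-F_\alpha E_1$. If $F_\alpha=0$, then $h_\alpha\bA\bE=(1-G_\alpha)C_\alpha E_1$, where $G_\alpha\ne1$. If also $C_\alpha=0$, then $\bA\bE$ is a multiple of $\bE$, and the leader is not attentive. For $\bar Q_1=0$, the entry $j=1$ of $\mathcal O_\alpha$ is $-Q_1G_1D_\alpha$. If $G_1=0$, the entry $j=2$ is $Q_1(1-F_1)C_1D_\alpha$. If also $C_1=0$, the $x$-component of $p^w$ vanishes identically, so $\mathcal O_\alpha=0$. \qed

\subsection{Proof of Theorem \ref{thm:partition}}

By Step 1 of the proof of Theorem \ref{thm:main}, $\mathcal V=\mathcal V^*=\R^{d+kn_1}$. By Lemma \ref{lem:real}, $X(t)$ has an invertible covariance for $t\in(0,T]$. Let $\tilde s(t)$ be the residual of the affine regression of $s(t)$ on $y(t)$. It is continuous in $L^2$ on $(0,T]$, and the $kn_1$ components of $\tilde s(T)$ are linearly independent. By \eqref{eq:closed}, $e_\gamma(t)=\Upsilon_\gamma(t)\tilde s(t)$.

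Let $\gamma\in c$. For the characteristic with $y(t)=0$ and $s(t)=w$, we have
\[
\Upsilon_\gamma(t)w=-D_\gamma R_\gamma^{-1}\bD_\gamma^\top p_c(t),\qquad p_c(t)=\bar\bG^\top w_c+O(\tau).
\]
If $\bar Q_1=0$, then $\Upsilon(T)=0$. In that case $y=O(\tau^2)$ and $s=w+O(\tau)$ on $[t,T]$, so that $p_c(t)=\tau\bG^\top w_c+O(\tau^2)$. Under either hypothesis of the theorem, therefore,
\[
e_\gamma(t)=\tau^i\big(\Xi_\gamma\tilde s_c(T)+o(1)\big)\quad\text{in }L^2,
\]
with $i\in\{0,1\}$ and an injective matrix $\Xi_\gamma$. Thus $e_\gamma^*$ exists, and its components span the same space as those of $\tilde s_c(T)$. The claim follows from the linear independence of the components of $\tilde s(T)$. \qed

\subsection{Proof of Theorem \ref{thm:path}}

Let $\chi:=(z,s)\in\R^{(k+1)n_1}$. Since $\sigma_0=0$, \eqref{eq:closed} gives $\dot\chi=M(t)\chi+N(t)x$, where $M,N$ are blocks of $\dot UU^{-1}$. Let $\dot\Phi=M\Phi$ with $\Phi(T)=I$, and define the analytic functions
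\[
\mathsf a(t):=(I_{n_1}\ \ 0)\,\Phi(t),\qquad\mathsf b(t):=\Phi(t)^{-1}N(t).
\]

\medskip\noindent\underline{\textit{Step 1}:} Construction of $\hat r$.

We take covariations repeatedly, as in probabilistic proofs of H\"ormander's theorem. The processes $z^{[i]}:=\mathsf a^{(i)}\Phi^{-1}\chi$ are continuously differentiable, with $z^{[0]}=z$ and
\[
\dot z^{[i]}=z^{[i+1]}+\mathsf a^{(i)}\mathsf b\,x .
\]
The process $x$ is the sum of $\sigma W$ and a continuously differentiable process. Almost surely, the covariations along the dyadic partitions of $[t_0,t_1]$ therefore exist and satisfy
\[
d[x,x]=\sigma\sigma^\top dt,\qquad d[\dot z^{[i]},x]=\mathsf a^{(i)}\mathsf b\,\sigma\sigma^\top dt .
\]
Thus the trajectories of $x$ and $z^{[i]}$ determine the function $\mathsf a^{(i)}\mathsf b$, and then $z^{[i+1]}$. By induction, and by the identity
\[
\mathsf a^{(i)}\mathsf b^{(j+1)}=(\mathsf a^{(i)}\mathsf b^{(j)})'-\mathsf a^{(i+1)}\mathsf b^{(j)},
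\]
the trajectory of $y$ determines all the matrices $\mathsf a^{(i)}(t_*)\mathsf b^{(j)}(t_*)$ at $t_*:=(t_0+t_1)/2$. Let $\hat r$ be the rank of the infinite block matrix that they form, and put $\hat r:=0$ if one of the operations is undefined. This rule is measurable and involves no coefficient. The block matrix is deterministic and factors through $\R^{(k+1)n_1}$, which proves 1).

\medskip\noindent\underline{\textit{Step 2}:} Reduction to two examples.

By analyticity, $\hat r=(k+1)n_1$ if both of the following hold:
\[
\text{(R)}\quad\ell^\top\mathsf b\equiv0\ \Longrightarrow\ \ell=0;\qquad\qquad\text{(O)}\quad\mathsf a\,\omega\equiv0\ \Longrightarrow\ \omega=0 .
\]
The equations \eqref{eq:dual} show that $\mathcal V^\perp=\{(0,\ell):\ell^\top\mathsf b\equiv0\}$, so (R) is equivalent to $\mathcal V^\perp=\{0\}$. A characteristic with $y\equiv0$ satisfies $\dot\chi=M\chi$ and $z\equiv0$, so (O) implies $\mathcal U=\{0\}$. By Lemma \ref{lem:real}, (R) and (O) therefore also give $\mu(t)=kn_1$.

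Each of (R) and (O) says that a matrix of Taylor coefficients at $T$ has a non-zero minor of order $(k+1)n_1$. As $U(T)=I$ and $\Phi(T)=I$, these Taylor coefficients are polynomials in the coefficients of the game, independent of $T$. It suffices to find one choice of coefficients satisfying (R) and one satisfying (O), and to multiply the two minors. These choices need not obey the definiteness and rank requirements, since they only serve to show that a polynomial is non-zero.

Number the coalitions $c=1,\dots,k$, and select one coordinate $x^c$ of one member of each. In both examples, $S=I$, $R_\gamma=I$, $R_1=I$, $C=0$, and there are no terminal costs. We write $\mathbf 1:=(1,\dots,1)^\top\in\R^{n_1}$.

\medskip\noindent\underline{\textit{Step 3}:} An example satisfying (R).

Take $Q_1=0$, $D=0$, $A=0$, $Q_\gamma=I$, $E_1E_1^\top=\mathbf 1\mathbf 1^\top$ and $A_1=\diag(1,\dots,n_1)$. Then $\zeta\equiv0$. Choose $L,B_1$ so that $\dot z_1=x^1$ and $\dot z_{i+1}=z_i$. Let $Fz$ have $z_1$ in each coordinate $x^c$ and zeros elsewhere.

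On the characteristic with $(x,z,s)(t)=(\xi,0,0)$, we have $x\equiv\xi$ and $z_i(u)=\xi^1(u-t)^i/i!$. The first $z$-coordinate of $p_c(u)$ is $-\int_u^T(\xi^c-z_1)\,dr$, and its other $z$-coordinates vanish. Hence
\[
s_{cj}(T)=\int_0^\tau e^{jr}\Big(r\,\xi^c-\big(\tau r-\tfrac12r^2\big)\xi^1\Big)dr,\qquad 1\le j\le n_1 .
\]
Suppose that $\nu^\top z(T)+\sum_{c,j}\lambda_{cj}s_{cj}(T)=0$ for all $\tau$ and $\xi$. If $\xi$ is the unit vector of $x^c$, then $s_{cj}(T)$ is $e^{j\tau}$ times a non-zero polynomial in $\tau$, plus a polynomial. Taking $c\ne1$ first gives $\lambda_c=0$ for these $c$. Taking $c=1$ then gives $\lambda_1=0$, and finally $\nu=0$. Thus $\mathcal V^\perp=\{0\}$.

\medskip\noindent\underline{\textit{Step 4}:} An example satisfying (O).

Now index the coordinates of $\R^{n_1}$ by $j=0,\dots,n_1-1$. Take $Q_\gamma=0$, $L=0$, $B_1=0$, $Q_1=F_1=I$, $Gx=\mathbf 1\sum_cx^c$, $A_1=\diag(0,\dots,n_1-1)$ and $E_1E_1^\top=\diag(1,0,\dots,0)$. Let $A$ and $DD^\top$ be diagonal, with respective entries $a_c:=3^cn_1$ and $1$ at $x^c$, and zeros elsewhere.

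The $z$-component of $p_c$ vanishes, so $\Theta=0$ and $\Omega=\diag(A_1,\dots,A_1)$. If $\mathsf a\,\omega\equiv0$, then $\omega=(0,w)$, and $\Upsilon_z(t)s(t)=0$ for all $t$, where $s_{cj}(u):=e^{-j(T-u)}w_{cj}$. In other words, for every $t$, the characteristic with $y(t)=0$ and this function $s$ has $\zeta_0(t)=0$.

Let $p^c$ be the coordinate of $p_c$ belonging to $x^c$. Along that characteristic,
\[
-\dot p^c=a_cp^c-\mathbf 1^\top s_c,\qquad\dot x^c=a_cx^c-p^c,\qquad\zeta_0(t)=-\int_t^T\sum_cx^c\,du,
\]
with $p^c(T)=x^c(t)=0$. Solving these equations gives
\[
\zeta_0(t)=-\sum_{c,j}w_{cj}\int_0^\tau f_{c0}(r)f_{cj}(r)\,dr,\qquad f_{cj}(r):=\frac{e^{a_cr}-e^{-jr}}{a_c+j}.
\]
Therefore $\sum_{c,j}w_{cj}f_{c0}f_{cj}\equiv0$, where
\[
a_c(a_c+j)f_{c0}(r)f_{cj}(r)=e^{2a_cr}-e^{a_cr}-e^{(a_c-j)r}+e^{-jr}.
\]
For $j\ge1$, the exponent $a_c-j$ occurs only in the term $(c,j)$, so $w_{cj}=0$. The exponent $2a_c$ then gives $w_{c0}=0$. Hence (O) holds, and the proof is complete. \qed

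\end{appendices}
\end{document}
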